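\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\vec{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rLP}{r_{\mathrm{LP}}}
\DeclareMathOperator{\tr}{tr}

\title{Undirected Unicast Network Capacity:\\ Codes over Division Rings and the Limits of Information Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far information inequalities can improve on the sparsity bound $\Phi$ for the symmetric rate of an undirected unicast network. For arbitrary sessions on a connected graph with normalized spectral gap $\gamma$, we show that every rate below $\gamma\Phi/8$ is achieved by a causal linear code over a division ring of characteristic zero. Over these infinite alphabets, coding thus meets the sparsity bound within a constant factor on every expander, where routing can lose a logarithmic factor. The codes satisfy all Shannon-type inequalities and all inequalities derived from the copy lemma or from common information. Hence these inequalities cannot certify an unbounded gap between sparsity and capacity on expanders. For $n$-node networks with one session per pair of nodes, we show that they can improve on $\Phi$ by at most a factor $O(\sqrt{\log n})$, and that the linear programming bound lies between $\Phi/24$ and $\Phi$. We do not prove achievability over finite alphabets.
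\end{abstract}

\section{Introduction}
The symmetric capacity of an undirected network with $k$ unicast sessions is not known even within a constant factor. It is at most the sparsity bound $\Phi$, and routing achieves $\Omega(\Phi/\log k)$ \cite{LR99,LLR95}. Better upper bounds come from entropy inequalities. Examples are the input-output and crypto inequalities \cite{JVY06}, the linear programming (LP) bound \cite{Yeu08,HKL06}, and the partition bound of Thakor and Qureshi \cite{TQ}, which sums such inequalities over independent sets. Adler \textit{et al.} \cite{AHJKL06} asked whether capacity can be smaller than $\Phi$ by a logarithmic factor. Expanders are the natural candidates, because routing loses this factor on them.

Li and Li \cite{LiLi04} conjectured that routing is optimal, which would give a positive answer. The conjecture is false \cite{ZLL}, and on specially built networks coding gains a factor $\Theta(\log k)$ \cite{CaoA}. For upper bounds, the closest work to ours is that of Cao \cite{CaoB}. Using Shannon-type inequalities, he finds grid-based networks with capacity $O(\Phi/\sqrt{\log k})$. He also proves a logarithmic gap for linear codes of fixed positive characteristic, and gives one family of Cayley networks on which binary linear codes have vanishing rate but the LP bound is at least $\Phi/36$. This leaves open the possibility that another expander, or a non-Shannon inequality, would yield the logarithmic gap.

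In this paper, we show that no expander yields it through any of the standard inequalities, Shannon-type or not. The reason is a coding theorem. On every connected graph with normalized spectral gap $\gamma$, and for all sessions, linear codes over division rings achieve every rate below $\gamma\Phi/8$ (Theorem \ref{thm:spectral}). The graph needs no algebraic structure. The alphabet is infinite and rate is measured by dimension, so the theorem limits proofs of upper bounds rather than giving a finite-alphabet code. For networks with one session per pair of nodes, we also characterize the best rate over division algebras within a factor of $8$ (Corollary \ref{cor:pairs}) and the LP bound within a factor of $24$ (Theorem \ref{thm:lp}).

Section \ref{sec:prelim} describes the model, the class of converse arguments and the algebraic facts that we use. Section \ref{sec:main} constructs the codes, evaluates their rate, and treats expanders and all-pairs networks. Section \ref{sec:lp} gives a sharper result for Shannon-type inequalities alone.

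\section{Preliminaries}\label{sec:prelim}
\subsection{Network model}
As in \cite{TQ}, a network is a tuple $G=(V,E,I,s,t)$. The graph $(V,E)$ is connected and has $n$ nodes. Parallel edges are allowed, and each edge has unit capacity shared by its two directions. Session $i\in I$ has source $Y_i$ at $s(i)$ and sink $t(i)\neq s(i)$, and $|I|=k\geq1$. The network is \textit{all-pairs} if each unordered pair of nodes has exactly one session.

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $\pi(S)$ count the session endpoints in $S$. Thus $\pi(V)=2k$. The \textit{sparsity bound} $\Phi$ is the least ratio of $|\partial S|$ to the number of sessions separated by $S$.

A \textit{schedule} is a finite ordered list of transmissions $U_1,U_2,\ldots$, each with an edge and a direction. Its \textit{load} $N$ is the largest number of transmissions on one edge. A \textit{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We use the usual notation $h(A|B)$ and $I(A;B|C)$ for it.

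\begin{definition}\label{def:sol}
A \textit{solution of rate $\ell/N$} is a polymatroid $h$ on the sources and transmissions of a schedule of load $N$ such that
\begin{enumerate}
\item $h(Y_J)=\ell|J|$ for all $J\subseteq I$, and $h(U_j)\leq1$ for all $j$;
\item $h(U_j|B)=0$, where $B$ consists of the sources at the sender of $U_j$ and the transmissions it received earlier;
\item $h(Y_i|B)=0$, where $B$ consists of the sources at $t(i)$ and all transmissions received there.
\end{enumerate}
The supremum of these rates is denoted $\rLP$.
\end{definition}

This is essentially the full-history relaxation of \cite{CaoB}. The entropies of a zero-error code form a solution, so $\rLP$ bounds its rate.

Every solution satisfies the input-output and crypto inequalities. By induction along the schedule, everything sent or decoded in $S$ is determined by the sources in $S$ and the earlier transmissions into $S$. Now let $A$ and $B$ be the sources inside and outside $S$, and let $C_j$ be the first $j$ transmissions on $\partial S$. The $j$th of these is determined by $C_{j-1}$ together with one of $A,B$, so $I(A;B|C_j)\leq I(A;B|C_{j-1})\leq\cdots\leq0$. Hence the transmissions on $\partial S$ determine every separated source. Consequently $\rLP\leq\Phi$, and $\rLP$ is at most the LP bound with one variable per directed edge.

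\subsection{Codes over division rings and converse arguments}
Let $\F$ be a field. A \textit{division $\F$-algebra} is a division ring that contains $\F$ in its center. It may have infinite dimension over $\F$.

\begin{definition}
A \textit{linear code over a division ring $D$} has sources in $D^\ell$ and a schedule in which each transmission is one element of $D$. Each transmitted or decoded symbol is a left linear combination of symbols already available at the node. Decoding must be correct for all inputs. The rate is $\ell/N$. We write $r_\F$ for the supremum of these rates over all division $\F$-algebras.
\end{definition}

Inequalities beyond the Shannon type are usually obtained by adjoining auxiliary variables to a ground set $\Omega$ in one of two ways.
\begin{itemize}
\item A \textit{copy} over $B\subseteq\Omega$ is a duplicate $\Omega'$ of $\Omega$ that shares $B$ with it, has the same ranks, and satisfies $I(\Omega;\Omega'|B)=0$. This gives the Zhang--Yeung inequality and its successors \cite{ZY98,DFZ11}.
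\item A \textit{common information} of $A$ and $B$ is a variable of rank $I(A;B)$ determined by each of them. This gives the Ingleton inequality and other linear rank inequalities \cite{HRSV00,DFZ09}, which need not hold for nonlinear codes.
\end{itemize}
A \textit{standard argument} is a derivation of an upper bound on the rate from Definition \ref{def:sol} and the polymatroid axioms, using finitely many such extensions for each schedule. The partitioning technique of \cite{TQ} is one example.

\begin{proposition}\label{prop:barrier}
No standard argument gives an upper bound smaller than $r_\F$, for any field $\F$.
\end{proposition}
\begin{IEEEproof}
Each symbol of a linear code over $D$ has a coefficient vector in $D^{k\ell}$. Represent each variable by the left span of its vectors, and let $h$ be the dimension of a sum of these subspaces. This is a solution of rate $\ell/N$. An intersection of subspaces provides a common information. Gluing two copies of the ambient space along the span of $B$ provides a copy over $B$. Both operations again produce subspaces over $D$, so they can be repeated.
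\end{IEEEproof}

\subsection{Subspaces and free fields}
For subspaces $A,B$ of $\F^M$, put
\begin{align*}
\dd(A,B)&\triangleq\dim A-\dim(A\cap B),\\
d(A,B)&\triangleq\dd(A,B)+\dd(B,A).
\end{align*}
The function $\dd$ satisfies the triangle inequality, increases with $A$ and decreases with $B$. It is subadditive under sums in its first argument and under intersections in its second. It does not increase when both arguments are intersected with, or added to, the same subspace.

\begin{definition}\label{def:theta}
The \textit{subspace expansion} $\theta_\F$ is the largest number with the following property. For every $M$ and all subspaces $W_v\subseteq\F^M$, $v\in V$, some subspace $H\subseteq\F^M$ satisfies
$$\theta_\F\sum_{v\in V}\pi(v)\,d(W_v,H)\leq\sum_{\{u,v\}\in E}d(W_u,W_v).$$
\end{definition}

Restricting the definition to $M=1$ gives the cut quantity
\begin{align}
\varphi\triangleq\min_{S:\,0<\pi(S)<2k}\frac{|\partial S|}{\min\{\pi(S),\pi(V\setminus S)\}}.\label{eq:phi}
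\end{align}

Let $\F\langle Z\rangle$ be the ring of polynomials in a finite set $Z$ of noncommuting variables. An $r\times r$ matrix over it is \textit{full} if it is not the product of an $r\times(r-1)$ and an $(r-1)\times r$ matrix. We use four known facts. For (F1), (F2) and (F4) see Cohn \cite{Cohn95}; (F3) is due to Fortin and Reutenauer \cite{FR04}.
\begin{description}
\item[(F1)] $\F\langle Z\rangle$ embeds in a division $\F$-algebra, the \textit{free field}, over which every full matrix is invertible. If a homomorphism from $\F\langle Z\rangle$ to a division ring makes every full matrix invertible, it extends to an embedding of the free field.
\item[(F2)] For every square matrix $A$ over $\F\langle Z\rangle$, some direct sum $A\oplus\Id$ equals $PLQ$, where $P,Q$ are invertible over $\F\langle Z\rangle$ and the entries of $L$ have degree at most one.
\item[(F3)] Let $A_0$ and $A_z$, $z\in Z$, be linear maps between two finite-dimensional $\F$-spaces. Over the free field, the kernel of $A_0+\sum_zzA_z$ has dimension
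$$\max_{\cV}\Big[\dim\cV-\dim\Big(A_0\cV+\sum_zA_z\cV\Big)\Big],$$
where $\cV$ ranges over the $\F$-subspaces of the domain.
\item[(F4)] Given embeddings of division rings $\alpha:D_0\to D_1$ and $\beta:D_0\to D_2$, there are a division ring $D$ and embeddings $\psi_j:D_j\to D$ with $\psi_1\alpha=\psi_2\beta$.
\end{description}

\section{Main Results}\label{sec:main}
We first give a condition under which the transfer matrix of an acyclic circuit behaves like a matrix of independent variables (Proposition \ref{prop:free}). We then use it to build codes for general networks (Theorem \ref{thm:code}) and bound their rate by an eigenvalue (Theorem \ref{thm:spectral}).

\subsection{A criterion for acyclic circuits}
A \textit{circuit} is a finite acyclic directed multigraph whose nodes are \textit{gates} and whose arcs are \textit{internal wires}. In addition, there are $q$ input wires $b$, each entering a gate $g(b)$, and $p$ output wires $a$, each leaving a gate $g(a)$. Gate $g$ computes its outgoing values by multiplying its incoming values on the left by a matrix $X_g$. All entries of all the $X_g$ are distinct noncommuting variables. Let $K$ be their free field and let $T\in K^{p\times q}$ be the transfer matrix from inputs to outputs.

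Let $Z$ be a $p\times q$ matrix of new variables. We call $T$ \textit{free} if the substitution $Z\mapsto T$ makes every full matrix over $\F\langle Z\rangle$ invertible.

\begin{proposition}\label{prop:free}
Suppose that for every $M$ and every assignment of subspaces $W_g\subseteq\F^M$ to the gates, some subspace $H$ satisfies
\begin{multline}
\sum_b\dd(W_{g(b)},H)+\sum_a\dd(H,W_{g(a)})\\
\leq\sum_{g\to g'}\dd(W_g,W_{g'}),\label{eq:hub}
\end{multline}
where the last sum is over the internal wires. Then $T$ is free.
\end{proposition}
\begin{IEEEproof}
Fix $M$ and a subspace $\cL\subseteq\F^{q\times M}\oplus\F^{p\times M}$. Let $\nu(T)$ be the dimension of the right $K$-space
$$\{(x,y)\in\cL\otimes K: y=Tx\}.$$
Define $\nu(Z)$ in the same way over the free field of $Z$. We claim that $\nu(T)\leq\nu(Z)$.

Place an unknown row of length $M$ on each internal wire, and place the rows of $x$ and $y$ on the input and output wires. Since the circuit is acyclic, $\nu(T)$ is the dimension of the solution space of the equations
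$$\mathrm{out}_g-X_g\,\mathrm{in}_g=0\quad\text{for all gates }g,$$
subject to $(x,y)\in\cL\otimes K$. Apply (F3) to this system and let $\cV$ attain the maximum. Let $W_g$ be the span of the rows that elements of $\cV$ place on wires entering $g$.

Each pair of an incoming and an outgoing wire of $g$ has its own variable. Hence $\sum_zA_z\cV$ is the space $\cM$ of all assignments of a row in $W_g$ to each wire leaving $g$, for every $g$. With $\cV'=\cV\cap A_0^{-1}\cM$ we obtain
$$\nu(T)=\dim\cV-\dim(A_0\cV+\cM)=\dim\cV'-\dim\cM.$$
In an element of $\cV'$, every wire incident with $g$ carries a row in $W_g$. Let $\cL_W$ consist of the $(x,y)\in\cL$ with $x_b\in W_{g(b)}$ and $y_a\in W_{g(a)}$ for all $a,b$. An internal wire $g\to g'$ contributes at most $\dim(W_g\cap W_{g'})$ to $\dim\cV'$ and exactly $\dim W_g$ to $\dim\cM$. Therefore
\begin{multline}
\nu(T)\leq\dim\cL_W-\sum_a\dim W_{g(a)}\\
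-\sum_{g\to g'}\dd(W_g,W_{g'}).\label{eq:nuT}
\end{multline}

Choose $H$ as in \eqref{eq:hub}, and let $\cL_H$ consist of the elements of $\cL$ with all rows in $H$. Applying (F3) to $y-Zx$ with the subspace $\cL_H$ gives $\nu(Z)\geq\dim\cL_H-p\dim H$. Also,
\begin{multline*}
\dim\cL_H\geq\dim\cL_W-\sum_b\dd(W_{g(b)},H)\\
-\sum_a\dd(W_{g(a)},H).
\end{multline*}
Using $\dd(W,H)+\dim H=\dd(H,W)+\dim W$ for each output, and then \eqref{eq:hub}, we see that $\nu(Z)$ is at least the right side of \eqref{eq:nuT}. This proves the claim.

Now let $L(Z)=B_0+\sum_{a,b}Z_{ab}B_{ab}$, with $r\times r$ coefficients over $\F$, be invertible over the free field. Take $M=qr$. For a vector $\xi$ of length $r$, let $x(\xi)$ be the $q\times M$ matrix whose column $(b,j)$ is $\xi_j$ times the $b$th unit vector. The entries of $y=Tx(\xi)$ are all the products $T_{ab}\xi_j$. Thus $L(T)\xi=0$ is a system of $\F$-linear equations in $\xi$ and $y$. Let $\cL$ be the space of pairs $(x(\xi),y)$ over $\F$ that satisfy these equations. Then
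$$\dim\ker L(T)=\nu(T)\leq\nu(Z)=\dim\ker L(Z)=0,$$
so $L(T)$ is invertible. By (F1) and (F2), the same holds for every full matrix.
\end{IEEEproof}

\subsection{A code for general networks}
\begin{theorem}\label{thm:code}
For every undirected unicast network and every field $\F$, linear codes over division $\F$-algebras satisfy
$$r_\F\geq\theta_\F/4.$$
\end{theorem}
\begin{IEEEproof}
Fix $0<\theta<\theta_\F$. Let $R$ be a large multiple of $n$, and put $\ell=\lfloor\theta R\rfloor$ and $m=R|E|+k\ell$. Form a circuit with gates $(v,\tau)$ for $v\in V$ and $0\leq\tau\leq R$, and with the following wires.
\begin{itemize}
\item For each $\tau<R$ and each edge $\{u,v\}$, there are \textit{link wires} $(u,\tau)\to(v,\tau+1)$ and $(v,\tau)\to(u,\tau+1)$.
\item For each $\tau<R$ and each $v$, there are $m$ \textit{memory wires} $(v,\tau)\to(v,\tau+1)$.
\item For each session $i$, there are $\ell$ inputs at $(s(i),0)$ and $\ell$ outputs at $(t(i),R)$.
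\end{itemize}
The network can evaluate this circuit causally with load $2R$. We verify \eqref{eq:hub} for given subspaces $W_{v,\tau}$, and then construct the code.

\textit{Step 1: reduction to increasing subspaces.}
Put $a_v=\sum_{\tau<R}\dd(W_{v,\tau},W_{v,\tau+1})$. Replace $W_{v,\tau}$ by $\sum_{\sigma\leq\tau}W_{v,\sigma}$. Adding the summands in decreasing order of $\sigma$ shows that the dimension grows by at most $a_v$. So the link terms of \eqref{eq:hub} grow by at most $R|E|\sum_va_v$ in total. For any $H$, the input terms are unchanged and the output terms drop by at most $k\ell\sum_va_v$. The memory terms drop from $m\sum_va_v$ to zero. It therefore suffices to prove \eqref{eq:hub} when $W_{v,\tau}\subseteq W_{v,\tau+1}$ for all $v$ and $\tau$. Let $c$ be its right side in this case.

\textit{Step 2: bounding the growth.}
In some block of $n$ consecutive rounds, the link terms sum to at most $nc/R$. Following a path from $u$ to $v$ during this block gives $\dd(W_{u,0},W_{v,R})\leq nc/R$ for all $u,v$. Put
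$$A=\sum_uW_{u,0},\qquad B=\bigcap_vW_{v,R}.$$
By subadditivity, $\dd(A,B)\leq n^3c/R$. Define $W'_{v,\tau}=(W_{v,\tau}\cap A)+B$. These subspaces increase with $\tau$, their link terms sum to at most $c$, and
\begin{align}
W_{v,0}\subseteq W'_{v,\tau}\subseteq W_{v,R}.\label{eq:sandwich}
\end{align}
They all lie between $B$ and $A+B$, so their total growth in dimension at any node is at most $\dd(A,B)$.

\textit{Step 3: choosing $H$.}
The quantity $\dd(W'_{u,\tau},W'_{v,\tau})$ exceeds $\dd(W'_{u,\tau},W'_{v,\tau+1})$ by at most the growth at $v$ in that round. Hence
$$\sum_{\tau<R}\ \sum_{\{u,v\}\in E}d(W'_{u,\tau},W'_{v,\tau})\leq c\Big(1+\frac{2|E|n^3}{R}\Big).$$
Choose $\tau$ with the smallest inner sum, and apply Definition \ref{def:theta} to the $W'_{v,\tau}$ to obtain $H$. By \eqref{eq:sandwich}, the left side of \eqref{eq:hub} is at most
$$\ell\sum_v\pi(v)d(W'_{v,\tau},H)\leq\frac{\theta}{\theta_\F}\Big(1+\frac{2|E|n^3}{R}\Big)c.$$
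This is at most $c$ once $R$ exceeds a threshold that does not depend on $M$ or on the subspaces. By Proposition \ref{prop:free}, the $k\ell\times k\ell$ transfer matrix $T$ is free.

\textit{Step 4: canceling the interference.}
Index the inputs and outputs in the same order. The substitution $Z\mapsto Z+\Id$ is an automorphism of $\F\langle Z\rangle$, so it preserves full matrices. Thus $T+\Id$ is also free. By (F1), there are embeddings $\alpha,\beta$ of the free field of $Z$ into $K$, both fixing $\F$, with $\alpha(Z)=T$ and $\beta(Z)=T+\Id$. By (F4), there are embeddings $\psi_1,\psi_2:K\to D$ with $\psi_1\alpha=\psi_2\beta$. In particular,
\begin{align}
\psi_1(T)-\psi_2(T)=\Id.\label{eq:align}
\end{align}
We may take $D$ to be generated by the two images, and then $\F$ is central in $D$.

Evaluate the circuit twice on the same sources, first with the coefficients $\psi_1(X_g)$ and then with $\psi_2(X_g)$. Each sink subtracts its second outputs from its first. By \eqref{eq:align}, it obtains its source exactly. The load is $4R$, so the rate tends to $\theta/4$ as $R\to\infty$.
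\end{IEEEproof}

Pairing two transfer matrices so that their cross terms cancel is the idea of ergodic interference alignment \cite{NGJV12}. Here the second matrix is supplied by amalgamation of division rings.

\subsection{Evaluating the rate}
Definition \ref{def:theta} involves subspaces of unbounded dimension. Over $\C$, it can be bounded by a single eigenvalue. Let $\lambda$ be the largest number such that
\begin{align}
\lambda\min_{c}\sum_v\pi(v)|f(v)-c|^2\leq\sum_{\{u,v\}\in E}|f(u)-f(v)|^2\label{eq:poincare}
\end{align}
for all real functions $f$ on $V$. By summing over coordinates, \eqref{eq:poincare} also holds for matrices with the Frobenius norm $\|\cdot\|_2$. The \textit{normalized spectral gap} $\gamma$ is defined in the same way, with $\deg(v)$ in place of $\pi(v)$.

We will apply \eqref{eq:poincare} to orthogonal projections, as is done for dimension expanders in \cite{LZ08}. Subspaces that are far apart in $d$ may have nearly equal projections, so we first change the basis. The next statement is a form of radial isotropic position \cite{Bar98,For02}. Its proof adapts the variational and compactness arguments used for Brascamp--Lieb inequalities \cite{BCCT08}.

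\begin{proposition}\label{prop:position}
Let $W_v\subseteq\C^M$, $v\in V$, be subspaces and let $(p_v)$ be a probability vector. Put $\eta=\min_H\sum_vp_v\,d(W_v,H)$. For every $\epsilon>0$ there is an invertible matrix $A$ such that the orthogonal projections $P_v$ onto $AW_v$ and their mean $P=\sum_vp_vP_v$ satisfy
$$\sum_vp_v\|P_v-P\|_2^2\geq(\eta-\epsilon)/2.$$
\end{proposition}
\begin{IEEEproof}
Put $\kappa=M/2-\eta$. Averaging the choices $H=0$ and $H=\C^M$ shows that $\kappa\geq0$. Let the columns of $B_v$ be a basis of $W_v$. For positive definite $Q$, define
$$f(Q)=\sum_vp_v\log\det(B_v^*QB_v)-\tfrac12\log\det Q,$$
where an empty determinant equals one. Write $\|\cdot\|$ for the operator norm. We first show that, for some constant $C$,
\begin{align}
f(Q)\geq-\kappa\|\log Q\|-C\quad\text{for all }Q.\label{eq:coercive}
\end{align}

For a unitary matrix $O$, let $H_j$ be the span of its first $j$ columns. Let $J_v$ be the set of $j$ with $W_v\cap H_j\neq W_v\cap H_{j-1}$. The minor of $O^*B_v$ on the rows $J_v$ is nonzero, since a suitable basis of $W_v$ makes it triangular. The same minors remain bounded away from zero in a neighborhood of $O$. Finitely many such neighborhoods cover the unitary group.

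Diagonalize $Q$ by a unitary matrix, with eigenvalues $e^{a_1}\leq\cdots\leq e^{a_M}$. Take the $H_j$ and $J_v$ of one of these neighborhoods that contains this unitary matrix. Keeping one term of the Cauchy--Binet expansion of each determinant gives
$$f(Q)\geq\sum_vp_v\sum_{j\in J_v}a_j-\tfrac12\sum_ja_j-C,$$
with $C$ independent of $Q$. Put $\omega=\|\log Q\|$. The linear part of the right side attains its minimum on the simplex $-\omega\leq a_1\leq\cdots\leq a_M\leq\omega$ at a vertex. There the first $j$ coordinates equal $-\omega$ and the rest equal $\omega$, for some $0\leq j\leq M$. The value at this vertex is
$$\omega\Big(\sum_vp_v\,d(W_v,H_j)-\frac M2\Big)\geq-\kappa\omega.$$
This proves \eqref{eq:coercive}.

By \eqref{eq:coercive}, the function $f(Q)+(\kappa+\epsilon)\|\log Q\|$ has compact sublevel sets, so it has a minimizer $Q$. Put $A=Q^{1/2}$. For Hermitian $X$ with $\|X\|\leq1$, let $Q_\sigma=Ae^{\sigma X}A$. Since $e^{-|\sigma|}Q\preceq Q_\sigma\preceq e^{|\sigma|}Q$, we have $\|\log Q_\sigma\|\leq\|\log Q\|+|\sigma|$. Since $P_v=AB_v(B_v^*QB_v)^{-1}B_v^*A$, the derivative of $f(Q_\sigma)$ at zero is $\tr[X(P-\Id/2)]$. By minimality, its absolute value is at most $\kappa+\epsilon$.

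Let $\mu_1,\ldots,\mu_M\in[0,1]$ be the eigenvalues of $P$. Taking $X=\operatorname{sign}(P-\Id/2)$ gives $\sum_j|\mu_j-1/2|\leq\kappa+\epsilon$. Equivalently, $\sum_j\min\{\mu_j,1-\mu_j\}\geq\eta-\epsilon$. Finally,
$$\sum_vp_v\|P_v-P\|_2^2=\sum_j\mu_j(1-\mu_j)\geq\frac{\eta-\epsilon}{2}.$$
\end{IEEEproof}

\begin{theorem}[Spectral coding theorem]\label{thm:spectral}
Every undirected unicast network satisfies $\theta_\C\geq\lambda/2$. Consequently, the best rate of linear codes over division $\C$-algebras satisfies
$$\frac{\gamma\Phi}{8}\leq\frac{\lambda}{8}\leq r_\C\leq\Phi,$$
and no standard argument gives an upper bound below $\lambda/8$.
\end{theorem}
\begin{IEEEproof}
Given subspaces $W_v$, apply Proposition \ref{prop:position} with $p_v=\pi(v)/2k$. Since $\tr(P_uP_v)\geq\dim(W_u\cap W_v)$, we have $\|P_u-P_v\|_2^2\leq d(W_u,W_v)$. By \eqref{eq:poincare},
$$\lambda k(\eta-\epsilon)\leq\sum_{\{u,v\}\in E}d(W_u,W_v).$$
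Here $2k\eta=\min_H\sum_v\pi(v)d(W_v,H)$. Letting $\epsilon\to0$ gives $\theta_\C\geq\lambda/2$.

The cut around a single node gives $\Phi\pi(v)\leq\deg(v)$, so $\lambda\geq\gamma\Phi$. The remaining statements follow from Theorem \ref{thm:code}, Proposition \ref{prop:barrier} and $r_\C\leq\rLP\leq\Phi$.
\end{IEEEproof}

\subsection{The rate for some classes of networks}
On expanders, $\gamma$ is bounded below by a constant. Theorem \ref{thm:spectral} is then a max-flow min-cut theorem up to a constant factor, for arbitrary sessions. In particular, the division ring analogue of the Li and Li conjecture fails on every large expander of bounded degree.

\begin{corollary}
Fix $\Delta\geq3$ and $\gamma_0>0$. Every $\Delta$-regular graph with an even number $n$ of nodes and $\gamma\geq\gamma_0$ has $n/2$ sessions for which routing has rate $O(1/\log n)$, whereas $r_\C\geq\gamma_0\Delta/8$.
\end{corollary}
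\begin{IEEEproof}
A ball of radius $\frac12\log_\Delta n$ has $O(\sqrt n)$ nodes. So a random pairing of the nodes has expected total distance $\Omega(n\log n)$. Use a pairing with at least this total distance as the sessions. The total capacity is $\Delta n/2$, which gives the bound on routing. Since $\pi(v)=1$ for all $v$, we have $\lambda=\gamma\Delta$.
\end{IEEEproof}

For all-pairs networks, which include the Type-II networks of \cite{TQ}, Theorem \ref{thm:code} has a converse. Subspace distances were used to bound linear codes over finite fields in \cite{ZLLplanar}. We need such a bound for division algebras.

\begin{proposition}\label{prop:converse}
For every network and all subspaces $W_v\subseteq\F^M$,
$$r_\F\sum_{i\in I}d(W_{s(i)},W_{t(i)})\leq\sum_{\{u,v\}\in E}d(W_u,W_v).$$
\end{proposition}
\begin{IEEEproof}
Run $M$ copies of a linear code over $D$, so that each symbol becomes a row in $D^M$. Each $W_v\otimes D$ is closed under both left and right multiplication by $D$. Restrict the $\ell$ rows of source $i$ to $W_{s(i)}\otimes D$. These inputs form a right $D$-space of dimension $\ell\sum_i\dim W_{s(i)}$.

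Go through the schedule in order, and require the $j$th transmission, sent from $u_j$ to $v_j$, to lie in $W_{v_j}\otimes D$. By induction it already lies in $W_{u_j}\otimes D$, so this imposes at most $\dd(W_{u_j},W_{v_j})$ linear conditions. For the surviving inputs, correct decoding places the rows of source $i$ in $(W_{s(i)}\cap W_{t(i)})\otimes D$. Hence
$$\ell\sum_i\dd(W_{s(i)},W_{t(i)})\leq\sum_j\dd(W_{u_j},W_{v_j}).$$
Replacing each $W_v$ by its annihilator reverses the arguments of $\dd$. Add the two inequalities and divide by the load.
\end{IEEEproof}

\begin{corollary}\label{cor:pairs}
For every all-pairs network and every field $\F$,
$$\theta_\F/4\leq r_\F\leq2\theta_\F.$$
Moreover, $r_\C=\Omega(\Phi/\sqrt{\log n})$. Thus no standard argument proves a logarithmic gap for all-pairs networks.
\end{corollary}
\begin{IEEEproof}
Here $\pi(v)=n-1$. Averaging over $H=W_w$, $w\in V$, gives
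$$\min_H\sum_v\pi(v)d(W_v,H)\leq2\sum_id(W_{s(i)},W_{t(i)}).$$
So Proposition \ref{prop:converse} implies $\theta_\F\geq r_\F/2$. The lower bound is Theorem \ref{thm:code}.

For the second claim, let $\zeta=\min_{0<|S|\leq n/2}|\partial S|/|S|$, so that $\zeta\geq n\Phi/2$. We use the expander flow theorem of Arora, Rao and Vazirani \cite{ARV09}. It states that, for an absolute constant $\beta>0$, the graph can fractionally route a weighted graph $G'$ on $V$ with the following properties. All weighted degrees of $G'$ equal some $\rho\geq\beta\zeta/\sqrt{\log n}$, and each $S$ with $|S|\leq n/2$ has boundary weight at least $\beta\rho|S|$. By Cheeger's inequality, the value of $\lambda$ for $G'$ with our sessions is at least $\beta^2\rho/(2n)$.

Multiply the path flows by a large integer $L$ and round them down. This gives a multigraph that is routed in $G$ with congestion at most $L$, and whose value of $\lambda$ is at least $(1-o(1))L\beta^2\rho/(2n)$. Apply Theorem \ref{thm:spectral} to this multigraph and forward each transmission along its path. Letting $L\to\infty$ gives $r_\C\geq\beta^2\rho/(16n)$.
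\end{IEEEproof}

\section{A Tighter Result for the LP Bound}\label{sec:lp}
For Shannon-type inequalities alone, subspace expansion can be replaced by the cut quantity $\varphi$ of \eqref{eq:phi}. The following theorem extends the LP estimate of \cite[Theorem 2.2]{CaoB} from one family to all networks. The polymatroid in the proof is modeled on Hrushovski's predimension \cite{Hru93} and on the matroid of a tangle \cite{RS91}.

\begin{theorem}\label{thm:lp}
Every undirected unicast network satisfies $\rLP\geq\varphi/12$. In particular, every all-pairs network satisfies
$$\Phi/24\leq\rLP\leq\Phi.$$
\end{theorem}
\begin{IEEEproof}
For $k=1$, routing achieves $\varphi$, so let $k\geq2$. Move each session endpoint to its own new node, joined to the old one by $\lceil\varphi k\rceil$ parallel edges. This does not change $\varphi$. Any solution for the new network restricts to a solution for the old one. We may therefore assume $\pi(v)\leq k/2$ for all $v$.

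Choose an integer $L$ with $\ell\triangleq\varphi L/2\geq|E|$. Use $R=3L-1$ rounds, in each of which every edge carries one transmission in each direction. It suffices to give a solution with source rank $\ell$, since $\ell/2R\geq\varphi/12$.

A \textit{profile} is a map $a:V\to\{0,\ldots,3L\}$. Let $\Gamma(a)$ consist of
\begin{itemize}
\item the sources $Y_i$ with $a(s(i))\geq1$ or $a(t(i))=3L$;
\item the transmissions $u\to v$ in a round $\tau$ with $\tau\leq a(u)$ or $\tau<a(v)$.
\end{itemize}
Let $w$ be the additive weight that gives $\ell$ to a source and $1$ to a transmission. Let $z(a)$ count the sessions with $a(t(i))=3L$. For a set $B$ of variables, put
\begin{align*}
\rho(a)&=\sum_v\deg(v)\min\{a(v),R\}+\ell z(a),\\
f(a,B)&=w(B\cup\Gamma(a))-\rho(a).
\end{align*}
Write $\vee$ and $\wedge$ for pointwise maximum and minimum. The map $\Gamma$ is monotone and satisfies $\Gamma(a\vee a')=\Gamma(a)\cup\Gamma(a')$, and $\rho$ is a sum of functions of the individual values $a(v)$. Hence
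\begin{multline}
f(a\vee a',B\cup B')+f(a\wedge a',B\cap B')\\
\leq f(a,B)+f(a',B').\label{eq:sub}
\end{multline}

Let $S_\tau=\{v:a(v)\geq\tau\}$, and call $a$ \textit{admissible} if $\pi(S_{2L+1})\leq k$. Let $j$ be the number of sources outside $B\cup\Gamma(a)$. We establish two facts for admissible $a$:
\begin{align}
&f(a,B)\geq\ell(k-j),\label{eq:fact1}\\
&f(a,B)<\ell k\ \Longrightarrow\ \pi(S_{2L+1})\leq k/2.\label{eq:fact2}
\end{align}
Let $b$ count the transmissions $u\to v$ in rounds $\tau$ with $a(u)<\tau<a(v)$. Then
$$f(a,B)\geq\ell(k-j)+b-\ell z(a).$$
An edge $\{u,v\}$ contributes at least $|a(u)-a(v)|-1$ to $b$, so $b\geq\sum_{\tau=1}^{3L}|\partial S_\tau|-|E|$. For $\tau>2L$ we have $z(a)\leq\pi(S_\tau)\leq k$, and hence $|\partial S_\tau|\geq\varphi z(a)$. It follows that
\begin{align}
b-\ell z(a)\geq\ell z(a)-|E|+\sum_{\tau=1}^{2L}|\partial S_\tau|.\label{eq:b}
\end{align}
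The left side is nonnegative: this is clear if $z(a)=0$, and follows from $\ell\geq|E|$ otherwise. This proves \eqref{eq:fact1}.

If $f(a,B)<\ell k$, then $j\geq1$. The $j$ missing sources are at nodes outside $S_1$. Suppose that $\pi(S_{2L+1})>k/2$. Then $|\partial S_\tau|\geq\varphi j/2$ for $1\leq\tau\leq2L$, and \eqref{eq:b} gives $f(a,B)\geq\ell(k-j)+2\ell j-|E|\geq\ell k$. This contradiction proves \eqref{eq:fact2}.

Now define
$$h(B)=\min\Big\{\ell k,\ \min_{a\text{ admissible}}f(a,B)\Big\}.$$
This function is monotone. The zero profile and \eqref{eq:fact1} show that $h(\emptyset)=0$, $h(Y_J)=\ell|J|$ and $h(U)\leq1$ for each transmission $U$. If $h(B)$ or $h(B')$ equals $\ell k$, submodularity for $B,B'$ follows from monotonicity. Otherwise let $a,a'$ attain the two minima. By \eqref{eq:fact2}, both $a\vee a'$ and $a\wedge a'$ are admissible, and \eqref{eq:sub} applies.

It remains to check encoding and decoding. Fix $v$ and $1\leq\tau\leq3L$. Let $B$ consist of the sources at $v$ and its receptions before round $\tau$. Let $B'$ consist of its transmissions up to round $\tau$ and, if $\tau=3L$, the sources it demands. We need $h(B\cup B')=h(B)$, which is clear if $h(B)=\ell k$.

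Otherwise let $a$ attain $h(B)$, and form $a'$ by raising $a(v)$ to $\max\{a(v),\tau\}$. By \eqref{eq:fact2} and $\pi(v)\leq k/2$, the profile $a'$ is admissible. Also $B'\subseteq\Gamma(a')$. Every variable of $\Gamma(a')$ outside $B\cup\Gamma(a)$ is a transmission by $v$ or a source demanded at $v$ whose weight is counted in $\rho(a')-\rho(a)$. Hence $f(a',B\cup B')\leq f(a,B)$, as required.

Finally, in an all-pairs network, a set with $|S|\leq n/2$ separates $|S|(n-|S|)\geq\pi(S)/2$ sessions. Thus $\varphi\geq\Phi/2$.
\end{IEEEproof}

For all-pairs networks, therefore, no Shannon-type refinement of the partition bound improves on the sparsity bound by more than a factor of $24$.

\section{Conclusion}
We constructed causal linear codes over division rings whose rate is at least a constant times the spectral gap times the sparsity bound, for arbitrary sessions on any connected graph. The proof turns subspace expansion into freeness of a transfer matrix and then cancels the interference by amalgamation. As a result, Shannon-type inequalities, the copy lemma and common information cannot together separate capacity from sparsity by an unbounded factor on expanders. For all-pairs networks, we determined both the rate over division algebras and the LP bound within constant factors.

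For finite alphabets and general networks, the worst-case gap remains between $\Omega(\sqrt{\log k})$ and $O(\log k)$. On expanders, either finite-alphabet codes also reach the sparsity bound within a constant factor, or a proof that they do not must use a property of such codes that fails over division rings.

\end{document}
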